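# On recovering a lifetime distribution from the excess life at two inspection times

Claude

*Autonomous unpublished manuscript*

**Abstract:** In equilibrium, the excess life of a renewal process determines the lifetime distribution $F$. We study what it determines at finite times. One inspection time does not suffice, however late. Two suffice if two truncated renewal transforms have no common zero, and for long-tailed densities only then. For a smooth density with finite mean, any two sufficiently late times suffice; this fails without the finite mean. Optimal rates in mean squared error (MSE) are obtained. For conditional survival probabilities the rate jumps from $n^{-4/5}$ to $n^{-1}$ at the first inspection time.

## 1. Introduction and preliminaries

Consider a renewal process with nonlattice lifetime cdf $F$, survival function $S=1-F$ and finite mean $W$. A classical theorem says that its excess life has the limiting density

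$$g(y)=S(y)/W,\qquad y\ge 0. \tag{1.1}$$

Mnatsakanov and Ruymgaart [12] treat (1.1) as a biased sampling model, in which $S=g/g(0)$ is identified. For known $W$ and bounded $F''$ they construct an estimator of $S$ with MSE of order $n^{-4/5}$.

Formula (1.1) describes a process that has been running forever. Suppose instead that the process starts at time $0$, and let $Y_t$ be the time from $t$ to the first renewal strictly after $t$. All lifetime cdfs will satisfy $F(0)=0$. We say that a set $T\subset(0,\infty)$ *determines* $F$ if no other lifetime cdf $F^\circ$ gives the same law of $Y_t$ for every $t\in T$. Only marginal laws are involved, so each unit need be inspected only once. No smoothness or moment condition is imposed on $F^\circ$.

A single time $t$ with $F(t)>0$ never determines $F$. Indeed, the law of $t+Y_t$ is a different lifetime distribution with the same excess life at $t$. So the identifiability in (1.1) is lost at every such time, and we ask whether a second inspection time restores it.

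Section 3 reduces this question to the common zeros of two entire functions. A log-convex density turns out to be determined by any two times. In particular, a renewal process whose excess life is exponential at two times is Poisson. For heavy tails the two laws even reveal the inspection times. On the other hand, no finite set of times works for all $F$. The main result, in Section 4, is that any two sufficiently late times determine a smooth density with finite mean. Section 5 gives minimax rates for $S(y)/S(x)$. Beyond the first inspection time the rate is parametric, which is impossible in model (1.1).

The closest earlier results are characterizations of the Poisson process. Chung [4], Çinlar and Jagers [5] and Gupta and Gupta [9] use the law or an expectation of $Y_t$ for all $t$. Erickson and Guess [6] use the joint law of age and excess at one time. Chaumont and Doney [3] and Kwaśnicki [10] recover a random walk from other first passage data. We know of no earlier recovery of a general $F$ from finitely many laws of $Y_t$.

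Several tools are borrowed. The absence of common zeros is the familiar condition of two-channel blind deconvolution; see Xu *et al.* [17]. Locating zeros by monotonicity goes back to Pólya [14]. For Banach algebra methods in renewal theory see Grübel [8]. Lemma 5.1 is a variant of the continuous resultant of Gohberg and Heinig [7]; see also Sakhnovich [15].

## 2. A factorization and assumptions

Functions on $[0,\infty)$ are extended by zero and identified with the measures of which they are densities. We write $\delta_x$ for the unit mass at $x$, $\delta=\delta_0$, and $\tilde\mu(s)=\int e^{-sx}\mu(dx)$. Objects derived from $F^\circ$ carry the same superscript.

Let $U=\sum_{k\ge0}F^{*k}$, and let $U_t$ be its restriction to $[0,t]$. If $F$ has a density $f$, then $U=\delta+u$, where $u$ is the renewal density. Let $\Gamma_t$ be the law of $t+Y_t$. Conditioning on the last renewal in $[0,t]$ shows that $\Gamma_t=U_t*F$ on $(t,\infty)$. Together with the renewal equation on $[0,t]$, this gives

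$$U_t*(\delta-F)=\delta-\Gamma_t. \tag{2.1}$$

With $\varphi=1-\tilde F$ we obtain

$$\tilde U_t(s)\varphi(s)=1-\tilde\Gamma_t(s),\qquad \operatorname{Re}s\ge0. \tag{2.2}$$

The function $\tilde U_t$ is entire and positive on the real axis. Its zeros come in conjugate pairs, and we always write them as $s=-\sigma+i\omega$ with $\omega>0$.

**Lemma 2.1.** *If $F$ has a density, every zero of $\tilde U_t$ satisfies $\sigma>0$ and $\omega>\pi/t$.*

*Proof.* Since $\Gamma_t$ has a density, $|\tilde\Gamma_t(s)|<1$ for $\operatorname{Re}s\ge0$, $s\neq0$. Hence $\sigma>0$ by (2.2). If $\omega\le\pi/t$, then either $U_t=\delta$ or $\operatorname{Im}\tilde U_t(s)<0$. □

Throughout, $0<a<b$ are the inspection times. At a common zero of $\tilde U_a$ and $\tilde U_b$ the quantity

$$\Lambda=\int_{(a,b]}e^{\sigma x}\sin\omega(b-x)\,U(dx)=\operatorname{Im}\big[e^{i\omega b}\{\tilde U_b(s)-\tilde U_a(s)\}\big] \tag{2.3}$$

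must vanish. For right-continuous $\rho$ of bounded variation,

$$\omega\int_a^b\rho(x)\sin\omega(b-x)\,dx=\rho(a)\{1-\cos\omega(b-a)\}+\int_{(a,b]}\{1-\cos\omega(b-x)\}\,d\rho(x). \tag{2.4}$$

Thus $\Lambda>0$ whenever $e^{\sigma x}u(x)$ is strictly increasing on $[a,b]$.

The negative results concern long-tailed densities:

$$f\text{ is positive and continuous on }(0,\infty),\qquad \lim_{x\to\infty}\frac{f(x+y)}{f(x)}=1\ \text{ for all }y. \tag{2.5}$$

In Section 4 the smoothness condition is

$$f\text{ is absolutely continuous on }[0,\infty),\qquad f'\in L^1,\qquad \lim_{x\to\infty}x\{f(x)+|f'(x)|\}=0. \tag{2.6}$$

It holds for the lognormal and Lomax densities, and for gamma and Weibull densities with shape at least one. In Section 5 we use the smoothness assumption of [12], in the form

$$\mathcal F_L=\{F\in C^2[0,\infty):\ \sup|F''|\le L\}. \tag{2.7}$$

The letters $c$ and $C$ denote positive constants whose values may change.

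## 3. Identifiability from finitely many inspections

**Theorem 3.1.** *Let $T$ contain a time $b$ with $U(b-\epsilon,b]>0$ for all $\epsilon>0$. If the functions $\tilde U_t$, $t\in T$, have no common zero, then $T$ determines $F$. Under (2.5) the converse holds as well.*

*Proof.* Suppose $\Gamma_t^\circ=\Gamma_t$ for $t\in T$. By (2.2),

$$\Phi:=\varphi/\varphi^\circ=\tilde U^\circ_t/\tilde U_t,\qquad \operatorname{Re}s>0,\ t\in T.$$

As there is no common zero, $\Phi$ extends to an entire function. An entire quotient of entire functions of exponential type is again of exponential type; see Levin [11]. Moreover $|\Phi|\le2/\varphi^\circ(1)$ for $\operatorname{Re}s\ge1$, and

$$0<\Phi(-x)\le e^{\epsilon x}\,U^\circ[0,b]\big/U(b-\epsilon,b],\qquad x\ge0.$$

The Phragmén–Lindelöf theorem, applied in the two quadrants of $\{\operatorname{Re}s\le1\}$, shows that $e^{\epsilon s}\Phi(s)$ is bounded there. It is therefore bounded by its supremum on $\operatorname{Re}s=1$. Letting $\epsilon\to0$, we find that $\Phi$ is bounded, hence constant. As $\Phi(+\infty)=1$, we get $F^\circ=F$.

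Conversely, assume (2.5) and let $s_0=-\sigma+i\omega$ be a common zero. For $0<\epsilon\le\omega$ let $\kappa$ be the damped oscillation with transform

$$\tilde\kappa(s)=\frac{s+\sigma}{(s+\sigma)^2+\epsilon(s+\sigma)+\omega^2}.$$

Then $\kappa(0)=1$ and $|\kappa|+|\kappa'|\le Ce^{-\sigma x}$, uniformly in $\epsilon$. The convolution inverse of $\delta-\epsilon\kappa$ is $\delta+\epsilon\operatorname{Re}e^{s_0x}$. Put

$$f^\circ=f+\epsilon(\kappa-\kappa*f),\qquad\text{so that}\qquad \delta-F^\circ=(\delta-F)*(\delta-\epsilon\kappa).$$

Clearly $\int f^\circ=1$ and $f^\circ\ne f$. On some interval $[0,x_0]$ independent of $\epsilon$ we have $\kappa-\kappa*f>0$. Potter's bound [1, Theorem 1.5.6], applied to the slowly varying function $f(\log\cdot)$, gives $f(y)\le Ce^{\sigma(x-y)/2}f(x)$ for $x_0\le y\le x$. Hence $|\kappa-\kappa*f|\le Cf$ on $[x_0,\infty)$, and $f^\circ$ is a density for small $\epsilon$.

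For $t\in T$ let $V=U_t*(\delta+\epsilon\operatorname{Re}e^{s_0x})$. Its density at $x>t$ is $\epsilon\operatorname{Re}\{e^{s_0x}\tilde U_t(s_0)\}=0$. Also $V*(\delta-F^\circ)=\delta-\Gamma_t$, and convolving with $U^\circ$ shows that $V=U^\circ$ on $[0,t]$. Thus $V=U_t^\circ$, and (2.1) yields $\Gamma_t^\circ=\Gamma_t$. □

**Corollary 3.1.** *Let $F(x)>0$ for all $x>0$. For each $a$, the pair $\{a,b\}$ determines $F$ for all but countably many $b$.*

*Proof.* Here $U$ charges every interval. Fix one of the countably many zeros $s$ of $\tilde U_a$. On an interval shorter than $\pi/\omega$ the values of $e^{-sx}$ lie in an open half-plane bounded by a line through $0$. Hence the times $t$ with $\tilde U_t(s)=0$ are at least $\pi/\omega$ apart. □

**Theorem 3.2.** *Suppose that, on $(0,\infty)$, either $f$ is positive and log-convex, or $u$ is positive and nondecreasing. Then every pair of times determines $F$.*

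*Proof.* Let $s$ be a zero of $\tilde U_a$ and put $\rho=e^{\sigma x}u$. It suffices to show that $\rho$ is strictly increasing on $[a,\infty)$. In the second case this follows from $\sigma>0$.

In the first case $\rho$ is convex. This is essentially due to de Bruijn and Erdős [2], and we recall the argument. The sequence $p_k=F(kh)-F((k-1)h)$ is log-convex. Let $u_k$ be its renewal sequence, so that $u_2u_0\ge u_1^2$. Suppose that $u_{j+1}/u_j$ is nondecreasing for $j\le k$, where $k\geq1$. Put $r=u_{k+1}/u_k$ and $d_j=ru_j-u_{j+1}\ge0$. The renewal equation gives

$$0=p_{k+1}-\sum_{j<k}p_{k-j}d_j,\qquad u_{k+2}-ru_{k+1}=p_{k+2}-\sum_{j<k}p_{k+1-j}d_j.$$

The last expression is nonnegative, because $p_{k+1-j}/p_{k-j}\le p_{k+2}/p_{k+1}$. By induction $u_k$ is log-convex, so $e^{\sigma kh}u_k$ is convex. As $h\to0$, $\sum u_k\delta_{kh}\to U$ vaguely. Hence $\rho$ has a convex version on $(0,\infty)$.

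If $\rho$ is not strictly increasing on $[a,\infty)$, it is therefore nonincreasing on $(0,a]$. There $\rho(x)=m[x,a]$ for a positive measure $m$, and

$$0=\tilde U_a(s)=1+\int\frac{1-e^{-i\omega y}}{i\omega}\,m(dy).$$

The imaginary part forces $\cos\omega y=1$ for $m$-almost all $y$. The right side then equals $1$, a contradiction. □

This covers the Lomax laws, and gamma and Weibull laws with shape at most one. It also covers the gamma law $G(2,2)$ simulated in [12], for which $u(x)=(1-e^{-x})/4$.

**Corollary 3.2.** *If $Y_a$ and $Y_b$ are both exponentially distributed, the process is Poisson.*

*Proof.* We have $S(y+t)\le P(Y_t>y)\le U[0,t]\,S(y)$, so the two exponential laws have the same rate. Apply Theorem 3.2 to the exponential density with that rate. □

Often the starting time is not recorded, so that $a$ and $b$ are unknown.

**Theorem 3.3.** *Let $F$ have a density, let $U(a,b]>0$, and suppose that $\tilde F$ has no meromorphic extension to $\mathbb C$. If $Y^\circ_{a^\circ}=_dY_a$ and $Y^\circ_{b^\circ}=_dY_b$ for some $F^\circ,a^\circ,b^\circ$, then $a^\circ=a$ and $b^\circ=b$.*

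*Proof.* Put $P_t=e^{st}\tilde U_t$. By (2.2),

$$P_t\varphi-P^\circ_{t^\circ}\varphi^\circ=e^{st}-e^{st^\circ},\qquad t=a,b.$$

The determinant of this system vanishes identically, since otherwise $\varphi$ would be meromorphic. So the equations are proportional:

$$\tilde U_b(s)\{1-e^{s(a^\circ-a)}\}=\tilde U_a(s)\{1-e^{s(b^\circ-b)}\}.$$

By Lemma 2.1, comparing zeros on the imaginary axis gives $|a^\circ-a|=|b^\circ-b|$. Differentiating at $0$ gives $U[0,b](a^\circ-a)=U[0,a](b^\circ-b)$. As $U[0,b]>U[0,a]$, both differences vanish. □

The condition on $\tilde F$ holds whenever $F$ has no exponential moment, for then $0$ is a singularity and is not a pole. The Poisson process shows that some condition is needed.

**Theorem 3.4.** *For every finite $T\subset(0,\infty)$ there is a positive $C^\infty$ density, satisfying (2.6) and with all moments finite, which is not determined by $T$.*

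*Proof.* Write $T=\{t_1<\dots<t_m\}$, $t_0=0$ and $\ell=\frac12\min_j(t_j-t_{j-1})$. Start with the function $k=1$ on $[0,t_m]$ and let $V=\sum_{i\ge0} k^{*i}$. For $j=1,\dots,m$ in turn we add to $k$ a smooth $\rho_j\ge0$ supported in $(t_j-\ell,t_j)$.

Such an addition leaves $V$ unchanged on $[0,\ell]$ and on $[0,t_{j-1}]$. On $[0,t_j]$ it adds exactly $V*V*\rho_j$. It therefore adds to $\int_{[0,t_j]}e^{-i\omega x}V(dx)$ the number

$$\int\rho_j(y)e^{-i\omega y}Z(t_j-y)\,dy,\qquad Z(w)=1+\int_0^we^{-i\omega x}(2+x)e^x\,dx.$$

On $[0,\ell]$ we have $Z=1+O(1/\omega)$. For large $\omega$ these numbers form a convex cone contained in no half-plane, so they fill $\mathbb C$. We can thus achieve $\int_{[0,t_j]}e^{-i\omega x}V(dx)=0$ for every $j$.

Choose $\sigma$ so large that $f=e^{-\sigma x}k$ has mass less than one on $[0,t_m]$. Extend $f$ to a smooth positive density that is eventually proportional to $e^{-\sqrt x}$. Then $U=e^{-\sigma x}V$ on $[0,t_m]$, so $-\sigma+i\omega$ is a common zero. Apply Theorem 3.1. □

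## 4. Late inspections

The next theorem is the finite-time counterpart of the relation $S=g/g(0)$. It places no restriction on $b-a$.

**Theorem 4.1.** *Assume (2.6) and $W<\infty$. There is $a_0=a_0(F)$ such that $\tilde U_a$ and $\tilde U_b$ have no common zero whenever $b>a\ge a_0$. Every such pair determines $F$.*

*Proof.* Let $s=-\sigma+i\omega$ be a zero of $\tilde U_a$. We show that $\Lambda>0$ in (2.3). The difficulty is that $\sigma$ may be too small to make $e^{\sigma x}u$ monotone. Constants below depend only on $F$.

*Step 1: the renewal density.* The measure $\mu=\delta+(S-f)$ has transform $(1+s)\varphi(s)/s$, which equals $W$ at $0$ and has no zero in $\operatorname{Re}s\ge0$. By Wiener's lemma for the half-line [13], it has a convolution inverse $\nu=\delta+v$ with $v\in L^1(0,\infty)$. Since $\tilde U=(1+1/s)\tilde\nu$,

$$u=v+N,\qquad N(x)=\nu[0,x]\to1/W. \tag{4.1}$$

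Let $D$ denote multiplication by $x$. It is a derivation for convolution, so $D\nu=-\nu*\nu*D\mu$. The function $D\mu=x(S-f)$ is bounded and tends to zero. Hence $v=o(1/x)$.

From $u=f*U$ we get $u'=f'+f(0)v+f'*v+f+f*v$. The convolution of two integrable functions that are $o(1/x)$ is again $o(1/x)$. Therefore

$$u(x)\to1/W,\qquad u'(x)=o(1/x). \tag{4.2}$$

*Step 2: truncation and tilting.* From now on limits refer to $a\to\infty$. Define $\eta\ge0$ by $\int_0^ae^{\eta x}f\,dx=1$. Then $\eta\int_0^axf\,dx\le S(a)$, so $\eta a\to0$. Mark with a check all objects derived from the density

$$\check f=e^{\eta x}f\,1_{[0,a]}.$$

For large $a$ we have $\check f\le2f$ and $\check S\le2S$. Thus $\check\mu\to\mu$ in total variation, and by continuity of inversion $\check\nu\to\nu$ as well. As in Step 1, $|\check v(x)|\le C/x$. So there is $R$ such that, for large $a$,

$$\check u(x)\ge\frac1{2W},\qquad \check N(x)\ge\frac1{2W},\qquad x\ge R. \tag{4.3}$$

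Put $A=\int x^3\check f\,dx$. Then $A\ge c$, and $A=o(a^2)$ because $W<\infty$.

*Step 3: a remainder bound.* We claim that for each $\epsilon>0$ there is $\ell$ such that, for all large $a$,

$$\int_I|\check v|\le\epsilon Aa^{-3}|I|\quad\text{for every interval }I\subset[a,\infty)\text{ with }|I|\ge\ell. \tag{4.4}$$

Let $g_k=x^k(\check S-\check f)$, which is supported in $[0,a]$. Applying $D$ three times gives

$$x^3\check v=-\check\nu^{*2}*g_3+6\,\check\nu^{*3}*g_2*g_1-6\,\check\nu^{*4}*g_1*g_1*g_1. \tag{4.5}$$

Write $[g]=\sup_x\int_x^{x+1}|g|$. For a finite signed measure $m$ we have $[g*m]\le[g]\,\|m\|$. Also $\int_x^{x+1}|g_k|\le2(x+1)^k\check S(x)$. Using the Markov and Cauchy–Schwarz inequalities and $xS(x)\to0$, we find

$$\|g_1\|_1\le C\sqrt A,\qquad \|g_2\|_1\le CA,\qquad [g_1]\le C,\qquad [g_3]\le CA,$$

$$[g_11_{[a/4,\infty)}]=o(1),\qquad [g_21_{[a/4,\infty)}]\le CA/a.$$

Consider the last two terms of (4.5) on $[a,\infty)$, counting the power of $\check\nu$ as one factor. At least one factor has argument at least $a/4$.

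- If it is the power of $\check\nu$, whose variation on $[a/4,\infty)$ is $o(1)$, the contribution to $[\,\cdot\,]$ is at most $o(1)[g_1](\|g_2\|_1+\|g_1\|_1^2)=o(A)$.
- If it is $g_1$, the contribution is at most $o(1)(\|g_2\|_1+\|g_1\|_1^2)=o(A)$.
- If it is $g_2$, the contribution is at most $C(A/a)\sqrt A=o(A)$.

For the first term of (4.5) we use that $g_3$ vanishes beyond $a$. Altogether, uniformly in $x\ge a$,

$$\int_x^{x+1}|\check v|\le CAa^{-3}\big\{|\nu^{*2}|\big([x-a,\infty)\big)+o(1)\big\}.$$

The tail of $|\nu^{*2}|$ tends to zero, so summing over unit intervals proves (4.4).

*Step 4: location of the zero.* Put $\tau=\sigma-\eta$. On $[0,a]$ we have $\check U=e^{\eta x}U$, so $-\tau+i\omega$ is a zero of the transform of $\check U_a$. By Lemma 2.1, $\tau>0$ and $\omega>\pi/a$. We claim that

$$\tau a\ge c\int x\min(\omega^2x^2,1)\check f(x)\,dx. \tag{4.6}$$

The integral is bounded, so we may assume $\tau a\le1$. Let $\check Y\le a$ be the excess life at $a$ under $\check f$. For this compactly supported law (2.2) holds on all of $\mathbb C$. It gives $|Ee^{(\tau-i\omega)\check Y}|=e^{-\tau a}$, whence

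$$\min_\vartheta E\{1-\cos(\omega\check Y-\vartheta)\}=1-|Ee^{-i\omega\check Y}|\le3\tau a.$$

By (4.3), the density of $\check Y$ at $y>0$ is at least

$$\frac1{2W}\int_R^a\check f(a+y-w)\,dw=\frac1{2W}\int\check f(x)\,1\{x-a+R<y<x\}\,dx.$$

For fixed $x\le a$ and $a\ge2R$, the admissible $y>0$ form an interval of length $l\ge x/2$. The integral of $1-\cos(\omega y-\vartheta)$ over it is at least

$$l-\tfrac2\omega|\sin(\omega l/2)|\ge c\,l\min(\omega^2l^2,1).$$

This proves (4.6). Since $\omega>1/a$ and $x\le a$ on the support of $\check f$, it follows that

$$\tau\ge cAa^{-3},\qquad \tau a\ge c\min(\omega^2,1). \tag{4.7}$$

*Step 5: positivity of $\Lambda$.* Let $\epsilon_0$ be a small constant, fixed below. If $\tau a\ge\epsilon_0$, then $\sigma\ge\epsilon_0/a$. By (4.2), $e^{\sigma x}u$ is then strictly increasing on $[a,\infty)$ for large $a$, and $\Lambda>0$. If $b-a\le\pi/\omega$, then $\Lambda>0$ trivially.

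We may therefore assume $\tau a<\epsilon_0$ and $b-a>\pi/\omega$. By (4.7), for small $\epsilon_0$,

$$\tau\le\omega\le C\sqrt{\epsilon_0}\le1. \tag{4.8}$$

Write $e^{\eta x}f=\check f+f_+$, where $f_+\ge0$ is carried by $(a,\infty)$. Then

$$e^{\eta x}U=\sum_{j\ge0}\check U^{*(j+1)}*f_+^{*j}=\check U+\check U^{*2}*m,$$

with $m$ a positive, locally finite measure on $(a,\infty)$. With $k(y)=e^{-\tau y}\sin\omega y$, $y\ge0$, this gives

$$\Lambda=\int_a^be^{\tau x}\sin\omega(b-x)\,\check u(x)\,dx+e^{\tau b}(k*\check U^{*2}*m)(b)=\Lambda_1+\Lambda_2. \tag{4.9}$$

To see that $\Lambda_2\ge0$ we show that $(k*\check U^{*2})(w)\ge0$ for all $w$. This is clear for $w\le\pi/\omega$. Let $k_1(w)=\int_0^wk$ and $k_2(w)=\int_0^wk_1$. By (4.1) for $\check f$,

$$k*\check U^{*2}=\check\nu^{*2}*(k+2k_1+k_2).$$

Here $|k|\le1$ and $0\le k_1\le2/\omega$. For $w\ge\pi/\omega$, (4.8) gives $k_2(w)\ge c/\omega^2$, and hence

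$$0\le k_2(w)-k_2(w-y)\le k_2(w)\min(1,C\omega y),\qquad y\ge0.$$

The total mass of $\check\nu^{*2}$ is $\check W^{-2}$, so

$$(k*\check U^{*2})(w)\ge k_2(w)\Big\{\check W^{-2}-C\omega-\int\min(1,C\omega y)\,|\check\nu^{*2}|(dy)\Big\}.$$

This is positive for small $\epsilon_0$ and large $a$.

For $\Lambda_1$, write $\check u=\check v+\check N$ and apply (2.4) to $\rho=e^{\tau x}\check N$. Since $\check N'=\check v$, (4.3) yields

$$\omega\Lambda_1\ge\int_a^be^{\tau x}\Big[\frac{\tau}{2W}\{1-\cos\omega(b-x)\}-3|\check v(x)|\Big]dx.$$

Divide $[a,b]$ into intervals $I$ with lengths between $\pi/\omega$ and $2\pi/\omega$. On each of them $e^{\tau x}$ varies by a factor of at most $e^{2\pi}$, and $\int_I\{1-\cos\omega(b-x)\}dx\ge|I|/3$. By (4.4) and (4.7), $\int_I|\check v|\le C\epsilon\tau|I|$ provided that $\pi/\omega\ge\ell$.

Choose first $\epsilon$, and with it $\ell$, then $\epsilon_0$, and finally $a_0$. Every $I$ then contributes a positive amount, so $\Lambda>0$. The last assertion follows from Theorem 3.1 and (4.2). □

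Theorem 3.4 shows that $a_0$ must depend on $F$. The moment condition cannot be omitted either.

**Theorem 4.2.** *There are a density satisfying (2.6) and pairs $a_k<b_k$ with $a_k\to\infty$, none of which determines it.*

*Proof.* As in the proof of Theorem 3.4, each of the intervals $(1,\frac32)$ and $(\frac32,2)$ supports four smooth nonnegative functions whose integrals against $e^{-8\pi iy}$ are $\pm1,\pm i$. Multiply these eight functions by $e^{-\sigma y}$, call them $\beta_j$, and put $\zeta=-\sigma+8\pi i$. The system

$$1+\sum_jc_j\int_1^t\beta_j(y)e^{-\zeta y}dy=0,\qquad t=\tfrac32,\,2, \tag{4.10}$$

has full real rank and a solution with all $c_j\in\{1,2\}$. Fix $\sigma$ so large that $\sum c_j\int\beta_j<\frac12$.

Start with the defective density $f_0=\frac12(1+x)^{-2}$. Suppose that $f_k$ has mass $1-m_k<1$, so that its renewal measure $V$ has mass $1/m_k$. Put

$$f_{k+1}=f_k+\rho,\qquad \rho(x)=\frac{m_k}{\lambda}\sum_jc_j'\beta_j(x/\lambda).$$

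On $[0,2\lambda]$ the new renewal measure is $V+V*V*\rho$. The conditions $m_k\tilde U_{t\lambda}(\zeta/\lambda)=0$, $t=\frac32,2$, are therefore affine in $c'$. By dominated convergence their coefficients tend to those of (4.10) as $\lambda\to\infty$. So for a large $\lambda=\lambda_k>2\lambda_{k-1}$ they have a positive solution $c'$ as close to $c$ as we wish.

The defects $m_k$ then decrease geometrically, and $f=\lim f_k$ is a probability density. On $(\lambda_k,2\lambda_k)$ we have $x\rho\le Cm_k$ and $|\rho'|\le Cm_kf_0$. Hence (2.5) and (2.6) hold. Later stages do not alter $U$ on $[0,2\lambda_k]$, so Theorem 3.1 applies to $a_k=3\lambda_k/2$, $b_k=2\lambda_k$. □

## 5. An estimator and its MSE

We now observe independent samples of size $n$ from $Y_a$ and from $Y_b$. Let $\hat\Gamma_t$ be the empirical law of the values $t+Y_t$. The target is

$$\theta=S(y)/S(x),\qquad 0\le x<y.$$

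For $x=0$ this is the survival function itself.

Put $\Delta=b-a$, $J=\lceil a/\Delta\rceil$, $h=n^{-1/5}$ and $K(z)=(4-6z)1_{[0,1]}(z)$. Then $\int K=1$ and $\int zK=0$. Let $\Pi$ be Lebesgue measure on $[b,y+a+b]$ plus unit masses at $x+b+j\Delta$ and $y+b+j\Delta$, $0\le j<J$. For a signed measure $\Gamma$ define

$$K_h\Gamma(z)=\frac1h\int K\Big(\frac{w-z}h\Big)\Gamma(dw),\qquad \|\Gamma\|_n=n^{1/2}\sup_z|\Gamma[0,z]|+n^{2/5}\|K_h\Gamma\|_{L^2(\Pi)}.$$

Let $\hat F$ minimize

$$\|\Gamma_a^\circ-\hat\Gamma_a\|_n+\|\Gamma^\circ_b-\hat\Gamma_b\|_n \tag{5.1}$$

over $F^\circ\in\mathcal F_L$, to within $1$. For measurability, take the first such element of a countable subset that is dense in total variation. Finally put $\hat\theta=\hat S(y)/\hat S(x)$, with $0/0=0$.

Risks are taken over the neighborhoods

$$\mathcal N_r=\{F\in\mathcal F_L:\ \sup(|f-f_0|+|f'-f_0'|)\le r\}.$$

Up to and including Theorem 5.1 we assume that

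$$F_0\in\mathcal F_L,\quad S_0(x)>0,\quad u_0(b)>0,\quad\text{and under }F_0\text{ the functions }\tilde U_a,\tilde U_b\text{ have no common zero.} \tag{5.2}$$

On $\mathcal F_L$ we have $f\le\sqrt{2L}$. Hence $u$ and $u'$ are uniformly bounded on compact sets, and on $[0,b]$ they depend continuously on $f\in C^1[0,b]$. Define the measures

$$P=\delta_a+u(a-w)1_{[0,a]}(w),\qquad Q=u(b)\delta-u(a)\delta_\Delta-u'(b-w)1_{[0,\Delta]}(w).$$

**Lemma 5.1.** *For small $r$ and $F\in\mathcal N_r$ there are signed measures $\alpha$ on $[0,\Delta]$ and $\beta=\sum_{j<J}c_j\delta_{j\Delta}+\beta_1$ on $[0,a]$ with*

$$\alpha*P+\beta*Q=\delta,\qquad \|\alpha\|+\sum|c_j|+\|\beta_1\|_2\le C.$$

*Proof.* Consider the operator $\mathcal T(\alpha_1,\beta_1)=\alpha_1*P+\beta_1*Q$ from $L^2[0,\Delta]\times L^2[0,a]$ to $L^2[0,b]$. The atoms of $P$ and $Q$ contribute

$$\alpha_1(w-a)+u(b)\beta_1(w)-u(a)\beta_1(w-\Delta).$$

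This part is invertible: solve recursively for $\beta_1$ on $[0,a]$, and then for $\alpha_1$. The remainder is Hilbert–Schmidt, so $\mathcal T$ is invertible if it is injective.

Take $F=F_0$. The transforms

$$\tilde P(s)=e^{-sa}\tilde U_a(-s),\qquad \tilde Q(s)=se^{-sb}\{\tilde U_b(-s)-\tilde U_a(-s)\}$$

have no common zero. If $\mathcal T(\alpha_1,\beta_1)=0$, then $\Phi=\tilde\beta_1/\tilde P=-\tilde\alpha_1/\tilde Q$ is thus entire.

On a half-plane $\operatorname{Re}s\ge C$ we have $|\tilde Q|\ge u(b)/2$, so $\Phi$ is bounded there and $\Phi(+\infty)=0$. On $\operatorname{Re}s\le C$ the function $e^{sa}\tilde\beta_1(s)$ is bounded, and $\tilde U_a(-s)\to1$ as $|s|\to\infty$. By Liouville's theorem $\Phi=0$. So $\mathcal T$ is invertible at $F_0$, and by norm continuity its inverse is uniformly bounded on $\mathcal N_r$ for small $r$.

Now put $q=u(a)/u(b)$, $\alpha_0=q^J\delta_{J\Delta-a}$ and $\beta_0=u(b)^{-1}\sum_{j<J}q^j\delta_{j\Delta}$. The atoms cancel in $\delta-\alpha_0*P-\beta_0*Q$, leaving a bounded function on $[0,b]$. Write it as $\mathcal T(\alpha_1,\beta_1)$ and take $\alpha=\alpha_0+\alpha_1$, $\beta=\beta_0+\beta_1$. □

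**Lemma 5.2.** *Let $F\in\mathcal N_r$ and $F^\circ\in\mathcal F_L$. Let $d_t$ be the density of $\Gamma_t^\circ-\Gamma_t$, and put $\varepsilon=\max_{t=a,b}\sup_z|\int_0^zd_t|$. There is a number $\gamma$, $|\gamma|\le C$, such that*

$$S(z)-\gamma S^\circ(z)=\int(d_a-d_b)(z+b+w)\,\beta(dw)+O(\varepsilon),\qquad z>0, \tag{5.3}$$

$$S(z)-\gamma S^\circ(z)=O(\varepsilon),\qquad z\ge a. \tag{5.4}$$

*The bounds are uniform in $F$, $F^\circ$ and bounded $z$.*

*Proof.* Let $M$ be the distribution function of $U^\circ*(\delta-F)$. Since $\tilde S=\varphi/s$, we have $S=M-M*f^\circ$. Put $p_t=U^\circ*d_t$. Then $\int_0^zp_t=O(\varepsilon)$, and integration by parts gives $p_t=d_t+O(\varepsilon)$.

By (2.1), $U^\circ*(\delta-F)*U_t=U_t^\circ+p_t$. Thus $M'*U_t=p_t$ on $(t,\infty)$. Integrating the relation for $t=a$ gives

$$\int M(z+w)P(dw)=\text{const}+O(\varepsilon),\qquad z\ge0. \tag{5.5}$$

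Subtracting the two relations and integrating by parts gives

$$\int M(z+w)Q(dw)=(p_a-p_b)(z+b),\qquad z>0.$$

Let $\xi(z)$ be the integral in (5.3). Lemma 5.1 now yields $M=\gamma+\xi+O(\varepsilon)$ for a constant $\gamma$. In particular $\int_0^z(M-\gamma)=O(\varepsilon)$, which also shows that $\gamma$ is bounded. Integration by parts gives $(M-\gamma)*f^\circ=O(\varepsilon)$. Hence

$$S-\gamma S^\circ=M-\gamma+O(\varepsilon),$$

and (5.3) follows.

In the same way, the integral of $(M-\gamma)(z+\cdot)$ against the absolutely continuous part of $P$ is $O(\varepsilon)$. So (5.5) becomes $M(z+a)-\gamma=\text{const}+O(\varepsilon)$. Integrating over $0\le z\le1$ shows that the constant is $O(\varepsilon)$. This proves (5.4). □

**Theorem 5.1.** *Under (5.2), for sufficiently small $r$,*

$$\sup_{F\in\mathcal N_r}MSE\{\hat\theta\}\le\begin{cases}Cn^{-4/5},&0\le x<a,\\ Cn^{-1},&x\ge a.\end{cases} \tag{5.6}$$

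*Proof.* The densities of $\Gamma_t$ are uniformly bounded, so $\operatorname{Var}K_h\hat\Gamma_t(z)\le C/(nh)$. With the Dvoretzky–Kiefer–Wolfowitz inequality this gives $E\|\hat\Gamma_t-\Gamma_t\|_n^2\le C$. Take $F^\circ=\hat F$ in Lemma 5.2. By (5.1) and the triangle inequality,

$$E\varepsilon^2\le Cn^{-1},\qquad E\|K_hd_t\|^2_{L^2(\Pi)}\le Cn^{-4/5}.$$

Put $B=S-\gamma\hat S$. Since $\hat S(y)=\hat\theta\hat S(x)$ and $0\le\hat\theta\le1$,

$$S(x)\,|\hat\theta-\theta|=|B(y)-\hat\theta B(x)|\le|B(x)|+|B(y)|.$$

For small $r$ we have $S(x)\ge c$, so (5.4) settles the case $x\ge a$.

In general $|B''|\le C$, so $B=K_hB+O(h^2)$. Applying $K_h$ to (5.3) and using the form of $\beta$, we get for $z\in\{x,y\}$

$$|B(z)|\le C\big(h^2+\varepsilon+\|K_hd_a\|_{L^2(\Pi)}+\|K_hd_b\|_{L^2(\Pi)}\big).$$

The mean square of the right side is $O(n^{-4/5})$. □

**Theorem 5.2.** *Let $F_0\in\mathcal F_L$ satisfy $f_0>0$, $|f_0'|\le Cf_0$ and $\sup|f_0'|<L$. For every $r>0$, the minimax MSE for $\theta$ over $\mathcal N_r$ is at least of the order given in (5.6). If $W<\infty$ and the sample is drawn from (1.1) instead, it is at least $cn^{-4/5}$ for every $x\ge0$.*

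*Proof.* We use Le Cam's two-point bound [16]. If two sampling laws have $\chi^2$-divergence $O(1/n)$ per observation, the minimax MSE is at least a constant times the squared difference of their values of $\theta$.

Write $F=F_0$, and first let $x<a$. Take a smooth $\psi_0$ supported in $(-1,1)$, with $\psi_0(0)>0$ and small $C^2$ norm. For $z\ge0$ put

$$\psi(z)=h^2\psi_0\Big(\frac{z-x}h\Big),\qquad S^\circ=\frac{S+\psi}{1+\psi(0)},\qquad V=\frac{U^\circ}{1+\psi(0)}.$$

For large $n$ we have $F^\circ\in\mathcal N_r$, $|\theta^\circ-\theta|\ge ch^2$, and $\psi=0$ on $[a,\infty)$. Since $V*(S+\psi)=U*S=1$, the function $H(z)=(V-U)[0,z]$ equals $-V*U*\psi$. It is therefore $O(|\psi|+h^3)$ on $[0,b]$. For $z>t$,

$$d_t(z)=f(z-t)H(t)+\int_0^tf'(z-w)H(w)\,dw-\int_{[0,t]}\psi'(z-w)V(dw). \tag{5.7}$$

The first two terms are $O(h^3f(z))$. In the third term the atom of $V$ contributes nothing. By integration by parts the rest is $O(|\psi(z-t)|+h^3)$, and it vanishes for $z>a+b$. The density of $\Gamma_t$ is at least $f$ on $(t,\infty)$. Hence the divergence is $O(h^5)=O(1/n)$, and the lower bound $ch^4=cn^{-4/5}$ follows.

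In model (1.1) the same alternative has density $(S+\psi)/(W+\int\psi)$. Its divergence from $g$ is $O(h^5)$ wherever $x$ lies, which proves the last assertion.

For $x\ge a$ take instead $\psi=n^{-1/2}\psi_1$, where $\psi_1$ is a fixed smooth function of compact support with $\psi_1(x)>0=\psi_1(y)$. Then (5.7) gives $d_t=O(n^{-1/2}f)$, while $|\theta^\circ-\theta|\ge cn^{-1/2}$. □

**Remark 5.1.** By Theorem 3.2, both theorems apply to the exponential and Lomax laws for all $a<b$, provided $L$ is large enough. By Theorem 4.1, the condition on zeros in (5.2) holds for all late pairs under (2.6) and $W<\infty$. The constants in (5.6) depend on $a$ and $b$, and we have not determined this dependence.
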